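\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{algorithm, algpseudocode, enumerate, booktabs}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Dis}{Dis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\Reg}{R_T^{\mathrm{net}}}
\newcommand{\alg}{\textsc{Escrow}}

\title{The Price of Parameter-Free Decentralized Learning over Unreliable Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
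We study decentralized online convex optimization when messages may be lost or forged.
For a single learner, not knowing the comparator norm costs only a logarithmic factor.
We show that this remains true in a network that loses messages, and that it fails once messages can be forged.
On a graph with $N$ agents and edge expansion $h$, the optimal cost of $C$ faulty messages is $\Theta(UC/(hN))$ when the comparator norm $U$ is known.
Parameter-free learners attain this cost for lost messages.
For forged messages and large comparators, their cost is governed by minimum cuts instead of expansion and can be $N$ times larger, even when $C$ is known.
We determine the whole trade-off between comparator adaptivity and resistance to forgery on every connected graph, up to logarithmic factors and a $\sqrt T$ term that does not depend on the faults.
It is attained by \alg{}, a coin-betting algorithm with stateless compressed messages.
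The converse holds for all algorithms, with messages of any size.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensor} and edge networks learn from data that arrive over time and at many places.
Online Convex Optimization (OCO) models this task without statistical assumptions, by comparing the accumulated loss with that of a fixed comparator.

Such networks face two practical obstacles.
First, the best learning rate depends on the norm of the comparator, which is unknown.
Parameter-free methods such as coin betting remove this dependence at a logarithmic price~\cite{streeter,orabona,cutkosky}.
Ortega and Jafarkhani brought coin betting to networks, with exact~\cite{deco} and then compressed~\cite{decoef} gossip.

Second, links are unreliable.
Packets are dropped, decoded incorrectly, or spoofed.
The DECO-EF algorithm of~\cite{decoef} assumes that this never happens, and it depends on the assumption.
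Each receiver adds the incoming payloads to its copy of the sender's tracker.
One fault leaves that copy wrong forever, and every later gossip step adds the same bias to the network state.
Since coin-betting predictions grow exponentially with the state, it is unclear whether any parameter-free method can be as robust as a tuned one.

This paper settles that question.
At Round $t=1,\dots,T$, each of $N$ agents predicts a point $x_{n,t}$ in a real Hilbert space $\Hil$, observes a subgradient of its convex $1$-Lipschitz loss $\ell_{n,t}$, and sends a message to its neighbors.
With $\bar\ell_t=N^{-1}\sum_n\ell_{n,t}$, the \emph{network regret} against $u\in\Hil$ is
\begin{equation}
\Reg(u)=\sum_{t=1}^T\frac1N\sum_{n=1}^N\bigl(\bar\ell_t(x_{n,t})-\bar\ell_t(u)\bigr).
\label{eq:regret}
\end{equation}

The average in~\eqref{eq:regret} protects a tuned network.
Its predictions are bounded, so an adversary must mislead many agents to do real harm, which is expensive on a well-connected graph.
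A parameter-free agent has to be willing to make very large predictions when its neighbors report that these pay off.
An adversary who controls the few links of a single agent can fabricate such reports.
Every agent must therefore wait before it believes them, and the network pays for this waiting even when no message is forged.

We propose \alg{}, which waits no longer than necessary, up to logarithmic factors.
Our contributions are the following.
\begin{itemize}
\item When $\norm u\le U$ is known, we show that $C$ faults cost $\Theta(UC/(hN))$, where $h$ is the edge expansion of the graph (Theorem~\ref{thm:tuned}).
\item For lost messages, \alg{} attains this cost without knowing $\norm u$ or the number of faults.
For forged messages, we bound its regret through an explicit cut functional that we call \emph{exposure} (Theorem~\ref{thm:upper}).
\item We prove that the same functional limits every algorithm (Theorem~\ref{thm:lower}).
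This determines the trade-off on every graph, for unknown and known forgery budgets (Corollaries~\ref{cor:universal} and~\ref{cor:known}).
\item On expanders, forging a $\Theta(1/\sqrt T)$ fraction of the messages leaves the tuned regret at $O(U\sqrt T)$.
If $U$ is known only within a factor $\rho$, we show that the best guarantee is worse by a factor $\widetilde\Theta(\min\{\rho,N\})$ (Corollary~\ref{cor:expander}).
\end{itemize}
We know of no earlier separation between tuned and parameter-free learning that is polynomial in the size of the network.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the model.
Section~\ref{sec:alg} presents \alg{}, Section~\ref{sec:results} states the guarantees, and Section~\ref{sec:analysis} explains the proofs, which are given in full in the appendix.
Section~\ref{sec:examples} works out standard topologies and Section~\ref{sec:conclusion} concludes.

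\section{Related Work}\label{sec:related}
\paragraph{Parameter-free learning}
A single learner can guarantee regret $\widetilde O(1+\norm u\sqrt T)$ for all $u$ at once, and a logarithmic factor is necessary~\cite{streeter,orabona}.
Carmon and Hinder call the ratio to the tuned rate the price of adaptivity~\cite{carmon}.
We use the decomposition of a prediction into a direction and a magnitude due to Cutkosky and Orabona~\cite{cutkosky}.
The closest result on robustness is that of Zhang and Cutkosky~\cite{zhang}.
They obtain regret $\widetilde O(1+\norm u(\sqrt T+k))$ for one learner whose gradients suffer a known amount $k$ of corruption.
The price of adaptivity therefore stays polylogarithmic in their setting, and our separation is caused by the network.

\paragraph{Decentralized and compressed online learning}
For reliable links and a known domain, nearly optimal dependence on the spectral gap is known with exact~\cite{wan} and compressed~\cite{yang} messages.
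Comparator-adaptive bounds were obtained for joint regret in~\cite{hoeven}, and for network regret in~\cite{deco,decoef}.
The latter two use a number of gossip steps per round that grows linearly with time.
In place of difference tracking~\cite{koloskova,decoef}, we use repeated compression~\cite{huang}, which keeps no state on the links.

\paragraph{Fault-tolerant consensus and learning}
Agreement among all nodes requires high connectivity~\cite{dolev}, whereas agreement among most nodes is possible on sparse expanders~\cite{dwork}.
Our results place parameter-free learning between these two problems, and our converse uses their classical simulation argument.
Byzantine-robust gossip has been analyzed in spectral terms~\cite{he,gaucher}, and persistent Byzantine participants lead to linear adversarial regret~\cite{dong}.
Gossip based on signs of differences, or equivalently on a total-variation penalty, is known in consensus~\cite{benameur}, robust optimization~\cite{peng}, and online learning~\cite{cao}.
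Our direction update belongs to this family.
Setting aside part of a gambler's capital is also an established device~\cite{dawid}.
The exposure functional, the escrow rule, and the matching bounds are new to our knowledge.
Table~\ref{tab:related} summarizes the comparison.

\begin{table}[t]
\caption{Closest guarantees. CA means comparator-adaptive.}
\label{tab:related}
\centering
\begin{tabular}{@{}lccl@{}}
\toprule
Method & Network & CA & Faults\\
\midrule
Ascent-FTRL~\cite{yang} & yes & no & none\\
Robust gossip~\cite{he,gaucher,peng} & yes & no & Byzantine agents\\
Robust OCO~\cite{zhang} & no & yes & corrupted gradients\\
DECO-EF~\cite{decoef} & yes & yes & none\\
\alg{} & yes & yes & lost, forged messages\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup}\label{sec:setup}
\subsection{Communication Graph and Compression}
The agents form a connected undirected graph with $N\ge2$ vertices and maximum degree $\Delta$.
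Let $\Sets$ be the family of nonempty sets of at most $N/2$ agents, and let $\partial S$ be the set of edges leaving $S$.
Put
\begin{equation*}
h=\min_{S\in\Sets}\frac{|\partial S|}{|S|},\qquad
\lambda=\min_{S\in\Sets}|\partial S|,\qquad
B=\frac\Delta h\ge1 .
\end{equation*}
Thus $h$ is the edge expansion and $\lambda$ is the edge connectivity.

As in~\cite{decoef}, a compressor is a random map $\mathcal C:\Hil\to\Hil$ with $\Exp\norm{\mathcal C(z)-z}^2\le\alpha\norm z^2$ for some $\alpha\in[0,1)$.
It uses fresh randomness at each call.

\subsection{Faults and Exposure}
A \emph{message} is everything sent over one edge, in one direction, in one round.
A \emph{lost} message does not arrive.
A \emph{forged} message is replaced by arbitrary content, without notice to the receiver.
A \emph{$(C,L)$-adversary} chooses the loss functions, reads all messages, and adaptively forges at most $C$ and drops at most $L$ messages in total.

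Our lower bounds allow the agents to know the graph, the horizon, and the budgets, to see their entire local losses, and to send messages of any size.
They may use private and public randomness, but they share no secret keys.

An adversary with $C$ forgeries can control everything that a set $S$ hears for $C/|\partial S|$ rounds.
If Agent $i$ distrusts what it hears for $d_i$ rounds, then it is vulnerable for the remainder.
Throughout, $a_+=\max\{a,0\}$ and a bar denotes the average over agents.

\begin{definition}[Exposure]
The exposure of a vector of waiting times $d\in\R_+^N$ to $C$ forgeries is
\begin{equation}
\Phi(d,C)=\max_{S\in\Sets}\frac1N\sum_{i\in S}\Bigl(\frac{C}{|\partial S|}-d_i\Bigr)_+ .
\end{equation}
The least average wait that keeps the exposure at most $\delta$ is
\begin{equation}
\Psi_C(\delta)=\min\{\bar d:\ d\in\R_+^N,\ \Phi(d,C)\le\delta\}.
\end{equation}
\end{definition}

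Let $\lambda_i=\min\{|\partial S|:i\in S\in\Sets\}$ and $\kappa=N^{-1}\sum_i1/\lambda_i$.
Directly from the definition, $\Psi_C$ is nonincreasing and
\begin{equation}
\begin{gathered}
\Psi_C(\delta)=0\iff\delta\ge C/(hN),\\
\kappa C-N\delta\le\Psi_C(\delta)\le\kappa C .
\end{gathered}
\label{eq:endpoints}
\end{equation}
One end of the curve is thus set by expansion and the other by minimum cuts.

\section{Algorithm}\label{sec:alg}
\subsection{High-Level Idea}
Each agent keeps a direction in the unit ball and a positive \emph{bid}, which is the magnitude it would like to predict.
The bid grows or shrinks like the wealth of a gambler who bets a constant fraction.
Neighbors influence both quantities only through bounded terms, so one forged message has a bounded effect on one update.

A long run of forgeries can still inflate a bid exponentially.
The agent therefore cuts its bid into dyadic layers and holds each layer in escrow until it has been requested for long enough.
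While a layer is held, the agent charges its gambler a fee.
If the rise is genuine, these fees build a reserve that covers later forgeries at the new scale.

\subsection{Bids, Stakes, and Predictions}
Fix an endowment $\varepsilon>0$ and a \emph{schedule} $d^0,d^1,\ldots\in\R_+^N$.
For $j\ge0$, put
\begin{equation*}
a_j=\frac{2^j\varepsilon}{40BT},\qquad D_n^j=10d_n^j+40\bar d^{\,j}.
\end{equation*}
Layer $j$ is the interval $[a_j,2a_j]$.
The bid $b_{n,t}$ occupies a fraction $p^j_{n,t}$ of it, of which $e^j_{n,t}$ is held back:
\begin{equation}
\begin{aligned}
p^j_{n,t}&=\min\{1,(b_{n,t}/a_j-1)_+\},\\
e^j_{n,t}&=\min\Bigl\{p^j_{n,t},\ D_n^j-\sum_{s<t}e^j_{n,s}\Bigr\}.
\end{aligned}
\label{eq:layers}
\end{equation}
The \emph{stake} and the \emph{fee} are
\begin{equation}
w_{n,t}=b_{n,t}-\sum_{j\ge0}a_je^j_{n,t},\qquad
f_{n,t}=\max_{j\ge0}e^j_{n,t}\in[0,1].
\label{eq:stake}
\end{equation}
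Only finitely many layers are ever occupied.

\subsection{\alg{} State and Update}
Let $\clip$ be the projection onto the unit ball.
Let $\sgn(z)=z/\norm z$ for vectors and scalars, with $\sgn(0)=0$.
Let $q$ be the least positive integer with $\alpha^q\le1/T$, and put
\begin{equation*}
\theta=\frac2h,\qquad \eta=\frac1{3B\sqrt T},\qquad \beta=\frac1{30B\sqrt T}.
\end{equation*}
Each agent starts from $z_{n,1}=0$ and $b_{n,1}=a_0$ and runs Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{\alg{}: Round $t$ at Agent $n$}\label{alg:main}
\begin{algorithmic}[1]
\State Starting from $v=0$, repeat $q$ times: compute the payload $\mathcal C(z_{n,t}-v)$ and add it to $v$. Set $v_{n,t}=\clip(v)$.
\State Compute $w_{n,t}$ and $f_{n,t}$ from~\eqref{eq:layers} and~\eqref{eq:stake}.
\State Predict $x_{n,t}=w_{n,t}v_{n,t}$.
\State Observe $g_{n,t}\in\partial\ell_{n,t}(x_{n,t})$ and set $c_{n,t}=-g_{n,t}$.
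\State Broadcast the $q$ payloads and the scalar $b_{n,t}$.
\For{each neighbor $m$}
\If{its message is missing or malformed}
\State $\sigma_m=0$ and $s_m=-3\theta$.
\Else
\State Read its bid $\tilde b$ and clipped payload sum $\tilde v$.
\State $\sigma_m=\theta\sgn(\tilde v-v_{n,t})$.
\State $s_m=2\theta\sgn(\tilde b-b_{n,t})-\frac\theta2\norm{\tilde v-v_{n,t}}$.
\EndIf
\EndFor
\State $z_{n,t+1}=\clip\bigl(z_{n,t}+\eta(c_{n,t}+\sum_m\sigma_m)\bigr)$.
\State $\zeta_{n,t}=\ip{c_{n,t}}{v_{n,t}}-8f_{n,t}+\sum_ms_m$.
\State $b_{n,t+1}=b_{n,t}(1+\beta\zeta_{n,t})$.
\end{algorithmic}
\end{algorithm}

Whatever is received, $\norm{\sigma_m}\le\theta$ and $s_m\in[-3\theta,2\theta]$. Hence
\begin{equation}
\Bigl\lVert c_{n,t}+\sum_m\sigma_m\Bigr\rVert\le3B,\qquad|\zeta_{n,t}|\le15B,
\label{eq:bounded}
\end{equation}
and the bids stay positive.
A missing message receives the lowest possible value of $s_m$.

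\subsection{Notation Used in the Analysis}
We write $\avg$ for the average over $n$ of a longer expression, and $m\sim n$ for adjacent agents.
For $x\in\Hil^N$ or $x\in\R^N$, define the total variation and the disagreement
\begin{align*}
\TV(x)&=\sum_{\text{edges }\{n,m\}}\norm{x_n-x_m},\\
\Dis(x)&=\frac1{N^2}\sum_{i,n}\norm{x_i-x_n}.
\end{align*}
For a comparator of norm $U$, the logarithmic factor in our bounds is
\begin{equation*}
\Lambda=\log_2\bigl(2+640BTU/\varepsilon\bigr).
\end{equation*}
At most $\Lambda$ layers satisfy $a_j<8U$.

\subsection{Operational Details}
\paragraph{Choosing the schedule}
If messages can only be lost, take $d^j=0$.
Against $C$ forgeries, the simple choice $d^j_i=C/\lambda_i$ has zero exposure.
Corollary~\ref{cor:known} gives a choice that is nearly optimal at every comparator scale.
\paragraph{Communication}
An agent sends one scalar and $q=O(1+\log T/(1-\alpha))$ payloads per round.
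Without compression, $q=1$.
\paragraph{Horizon}
We take $T$ as known.
Otherwise one restarts at powers of two and adds the bounds of the $O(\log T)$ epochs.

\section{Main Results}\label{sec:results}
The first theorem is the benchmark.
It describes agents that are told the comparator scale.

\begin{theorem}[Known scale]\label{thm:tuned}
Fix $U>0$ and replace the prediction of \alg{} by $x_{n,t}=Uv_{n,t}$.
For all $C,L$, every $(C,L)$-adversary, and every $\norm u\le U$,
\begin{equation*}
\Exp\Reg(u)\le6UB\sqrt T+8U\,\frac{C+L}{hN}.
\end{equation*}
Conversely, let $C+L\le\lambda T$.
For every algorithm there are a $(C,L)$-adversary and a comparator of norm $U$ with $\Exp\Reg(u)\ge U(C+L)/(2hN)$.
\end{theorem}

The next two theorems are the main result.
In the first, the algorithm is given neither the comparator norm nor the budgets.

\begin{theorem}[Parameter-free network regret]\label{thm:upper}
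Run \alg{} with any endowment and schedule.
For all $C,L$, every $(C,L)$-adversary, and every $u\in\Hil$, with $U=\norm u$,
\begin{align}
\Exp\Reg(u)\le{}&\varepsilon+44U\Lambda B\sqrt T+U\,\frac{168C+18L}{hN}\notag\\
&+400U\sum_{j:\,a_j<8U}\bar d^{\,j}+30\sum_{j\ge0}a_j\Phi(d^j,C).
\label{eq:upper}
\end{align}
For $u=0$ the bound holds on every run.
\end{theorem}

With $C=0$ and $d^j=0$, the second line vanishes.
Lost messages then cost $18UL/(hN)$, which is optimal even among tuned algorithms.
With forgeries, the second line weighs the average wait against the exposure.
No algorithm can avoid this conflict.

\begin{theorem}[Converse]\label{thm:lower}
Fix any algorithm and any $u$ with $U=\norm u>0$.
There is a vector $d\in\R_+^N$ with the following properties.
\begin{enumerate}[(a)]
\item Some $(0,0)$-adversary forces $\Exp\Reg(u)\ge U\bar d/3$.
\item For every $C\le\lambda T$, some $(C,0)$-adversary forces $\Exp\Reg(0)\ge U\Phi(d,C)/3$.
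\end{enumerate}
The losses involved are nonnegative and do not change over time.
\end{theorem}

The condition $C\le\lambda T$ says that the budget cannot control a cut for longer than the horizon.
Together, the two theorems show that \alg{} can match any competitor.

\begin{corollary}[Optimality for all budgets at once]\label{cor:universal}
Suppose that some algorithm guarantees $\Exp\Reg(u)\le\norm u\,r(\norm u)+\varepsilon(0)$ without faults, where $r$ is nonnegative and nondecreasing.
Suppose that it also guarantees $\Exp\Reg(0)\le\varepsilon(C)$ against every $(C,0)$-adversary, where $\varepsilon(\cdot)$ is positive and nondecreasing.
Then \alg{}, with endowment $\varepsilon(0)$ and one fixed schedule, guarantees
\begin{equation*}
\Exp\Reg(u)=O\Bigl(\Lambda\,\varepsilon(C)+U\Lambda\bigl(B\sqrt T+r^\ast(U)\bigr)\Bigr)
\end{equation*}
for all $u$ and all $(C,0)$-adversaries with $C\le\lambda T$.
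Here $U=\norm u$, $r^\ast(U)=r(\max\{8U\Lambda^2,\varepsilon(0)\})$, and the constant is absolute.
\end{corollary}

\begin{corollary}[Known budget]\label{cor:known}
Fix $C$ and let $d^j$ attain $\Psi_C\bigl(\varepsilon/(50a_j(j+1)^2)\bigr)$.
Against every $(C,0)$-adversary, \alg{} has $\Reg(0)\le2\varepsilon$ and, for $U=\norm u>0$,
\begin{equation*}
\Exp\Reg(u)\le3\varepsilon+44U\Lambda B\sqrt T+568U\Lambda\,\Psi_C\Bigl(\frac{\varepsilon}{400U\Lambda^2}\Bigr).
\end{equation*}
Conversely, let $C\le\lambda T$.
If an algorithm has $\Exp\Reg(0)\le\varepsilon$ against every $(C,0)$-adversary, then for each $u\ne0$ some fault-free run has
\begin{equation*}
\Exp\Reg(u)\ge\frac U3\,\Psi_C\Bigl(\frac{3\varepsilon}{U}\Bigr).
\end{equation*}
\end{corollary}

The two bounds differ by logarithms in front of $\Psi_C$ and inside it.
By~\eqref{eq:endpoints}, once $U\ge6N\varepsilon/(\kappa C)$ the cost of forgeries is $\widetilde\Theta(\kappa UC)$, compared with $\Theta(UC/(hN))$ for a tuned network.

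To isolate this gap, let $P(\rho)$, for $\rho\ge1$, be the infimum of all $P$ such that some algorithm guarantees $\Exp\Reg(u)\le P\max\{1,\norm u\}\sqrt T$ for all $\norm u\le\rho$.

\begin{corollary}[Price of adaptivity on expanders]\label{cor:expander}
Consider $3$-regular graphs with $h$ bounded below by a positive constant, and let $T\ge N^2$.
Against $\lceil N\sqrt T\rceil$ forged messages,
\begin{equation*}
\tfrac1{18}\min\{\rho,N\}\le P(\rho)\le O\bigl(\min\{\rho,N\log(\rho T)\}\bigr).
\end{equation*}
Against the same number of lost messages, $P(\rho)=O(\log(\rho T))$.
\end{corollary}

For $\rho\le N$, no algorithm improves by more than a constant factor on simply tuning for the largest possible comparator.

\section{Analysis}\label{sec:analysis}
This section outlines the argument.
Individual agents can be led arbitrarily far from the rest, so we do not try to bound their distance from a network average.
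We charge disagreement to the edges instead.

\subsection{Regret Decomposition}
Convexity and Lipschitzness give $\ell_{n,t}(x_{i,t})-\ell_{n,t}(u)\le\norm{x_{i,t}-x_{n,t}}+\ip{c_{n,t}}{u-x_{n,t}}$.
Averaging over $i$ and $n$ yields
\begin{equation}
\Reg(u)\le\sum_{t=1}^T\bigl[\avg\ip{c_{n,t}}{u-x_{n,t}}+\Dis(x_t)\bigr].
\label{eq:split}
\end{equation}
Expansion bounds $\Dis$ by $(\theta/N)\TV$, with no dependence on the dimension.

\subsection{Sign Gossip}
When we sum the agents' individual regret inequalities, the sign terms at the two ends of a fault-free edge combine into that edge's share of the total variation.
They pay for the disagreement in~\eqref{eq:split}.
A faulty message changes the sum by $O(\theta/N)$ times the range of the variable concerned.
Directions have range $O(1)$, which gives Theorem~\ref{thm:tuned}.

\subsection{From Bids to Stakes}
Bids have no bounded range, so in the analysis we truncate them at a level $M$ chosen in hindsight.
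Below $M$, forgeries cost $O(MC/(hN))$.
To choose $M$, consider the total time each agent spends in a layer.
If this profile has small total variation and is small for half of the agents, then it is essentially a mixture of attacks on single cuts.
The part that escapes escrow is then bounded by the exposure.
We place $M$ just above the highest layer that fails this test.
That layer has produced either enough total variation or enough fees to pay for the forgeries below $M$, up to its own exposure.

\subsection{The Converse}
We run the algorithm without faults on losses minimized at $u$, and let $d_i$ measure how long Agent $i$ hesitates before predicting at that scale.
An adversary can stage this same run for any set $S\in\Sets$ while the true network loss is minimized at the origin.

\section{Examples}\label{sec:examples}
Table~\ref{tab:examples} evaluates the bounds for expanders and for the three families of topologies tested in~\cite{decoef}.
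Replacing a ring by a $3$-regular expander makes a tuned network $\Theta(N)$ times more robust.
For a parameter-free network with large comparators, it changes the cost of forgeries only by constant and logarithmic factors.

\begin{table}[t]
\caption{Order of the regret per fault and per unit of $\norm u$.}
\label{tab:examples}
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
 & Tuned, or lost & Forged, large $\norm u$ & \\
Graph & $1/(hN)$ & $\kappa$ & $B$\\
\midrule
Ring & $1$ & $1$ & $N$\\
Square torus & $N^{-1/2}$ & $1$ & $N^{1/2}$\\
$3$-regular expander & $N^{-1}$ & $1$ & $1$\\
Complete graph & $N^{-2}$ & $N^{-1}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

On expanders the transition is abrupt.
By~\eqref{eq:endpoints}, $\Psi_C$ rises from $0$ to $\Theta(C)$ as $\delta$ falls by a constant factor near $C/N$.
On the square torus it is gradual:
\begin{equation*}
\frac{C^2}{72\delta N}\le\Psi_C(\delta)\le\frac{C^2}{4\delta N}
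\quad\text{for }\frac CN\le\delta\le\frac{C}{18\sqrt N}.
\end{equation*}
For the upper bound, every $S\in\Sets$ has $|\partial S|\ge\sqrt{|S|}$~\cite{bollobas}.
A common wait $d$ thus has exposure at most $\max_{s\ge0}(C\sqrt s-ds)/N=C^2/(4dN)$.
For the lower bound, average the constraint over all translates of a square of side $k=\lceil8\delta N/C\rceil\le9\delta N/C$.
This gives $\bar d\ge C/(4k)-\delta N/k^2\ge C/(8k)$.
In this range the cost of forgeries is $\widetilde\Theta(U^2C^2/(\varepsilon N))$, which is quadratic in the comparator norm.

\section{Conclusion}\label{sec:conclusion}
Parameter-free networks tolerate lost messages as well as tuned networks do, but they can be $N$ times more sensitive to forged ones.
Exposure describes this loss on every graph, and \alg{} attains it with compressed messages.
Authentication, which turns forgeries into detectable losses, is therefore worth a factor of up to $N$ to a parameter-free network and only a constant to a tuned one.
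Three questions remain open: the exact logarithmic factors, matching bounds for budgets above $\lambda T$, and the coefficient of $\sqrt T$.
Our coefficient $B$ is constant on expanders, but on poorly connected graphs it exceeds what tuned methods achieve over reliable links~\cite{wan,yang}.

\appendices
\section{Proof Details}

\paragraph{Cut inequalities}
Part (a) below is the standard $\ell_1$ form of edge expansion.

\begin{lemma}\label{lem:cuts}
Let $d\in\R_+^N$ and $C\ge0$.
\begin{enumerate}[(a)]
\item $\Dis(x)\le(\theta/N)\TV(x)$ for every $x\in\Hil^N$.
\item If $\tau\in\R_+^N$ has at most $N/2$ nonzero entries and $\TV(\tau)\le C$, then $\avg(\tau_n-d_n)_+\le\Phi(d,C)$.
\item $C/(hN)\le\bar d+\Phi(d,C)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $x$ be the indicator of a set $S\in\Sets$ or of its complement.
Then $\Dis(x)\le2|S|/N\le2|\partial S|/(hN)$, as required.
For real $x$, both $\Dis(x)$ and $\TV(x)$ are the integrals over $s\in\R$ of their values at the indicator of $\{n:x_n>s\}$.
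For $x\in\Hil^N$, let $G$ be a standard Gaussian vector in the span of the $x_n$.
Apply the real case to $(\ip G{x_n})_n$ and use $\Exp|\ip Gz|=\sqrt{2/\pi}\norm z$.

(b) If $C=0$, connectedness gives $\tau=0$.
Otherwise, put $S_s=\{n:\tau_n>s\}\in\Sets$ for $0\le s<\max_n\tau_n$.
The measure $\nu(ds)=|\partial S_s|\,ds/C$ has total mass $\TV(\tau)/C\le1$, and
\begin{equation*}
\tau=\int\frac{C}{|\partial S_s|}\mathbf 1_{S_s}\,\nu(ds).
\end{equation*}
The map $\tau\mapsto\avg(\tau_n-d_n)_+$ is convex, vanishes at $0$, and is at most $\Phi(d,C)$ at each value of the integrand.
Jensen's inequality proves the claim.

(c) For a set $S$ attaining $h$, we have $\Phi(d,C)\ge N^{-1}\sum_{i\in S}(C/|\partial S|-d_i)\ge C/(hN)-\bar d$.
\end{IEEEproof}

\paragraph{Directions}
Define the score of Agent $n$ and the total compression error by
\begin{align*}
r_{n,t}&=\ip{c_{n,t}}{v_{n,t}}-\frac\theta2\sum_{m\sim n}\norm{v_{m,t}-v_{n,t}},\\
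\Xi&=\sum_{t=1}^T\avg\norm{z_{n,t}-v_{n,t}}.
\end{align*}
The score uses the directions actually sent, whatever was received.
It satisfies $\bar r_t=\avg\ip{c_{n,t}}{v_{n,t}}-(\theta/N)\TV(v_t)$.
After $q$ compressions the mean-square residual is at most $\alpha^q\le1/T$, and clipping does not increase the distance to $z_{n,t}$.
Hence $\Exp\Xi\le\sqrt T$.

\begin{lemma}[Direction regret]\label{lem:direction}
On every run and for every $\norm o\le1$,
\begin{equation*}
\sum_{t=1}^T\bigl(\ip{\bar c_t}{o}-\bar r_t\bigr)\le3B(\sqrt T+\Xi)+8\,\frac{C+L}{hN}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\xi_{n,t}=c_{n,t}+\sum_m\sigma_m$.
Since projection is nonexpansive,
\begin{equation*}
2\eta\ip{\xi_{n,t}}{o-z_{n,t}}\le\norm{o-z_{n,t}}^2-\norm{o-z_{n,t+1}}^2+9\eta^2B^2
\end{equation*}
by~\eqref{eq:bounded}.
Summing gives $\sum_t\ip{\xi_{n,t}}{o-z_{n,t}}\le3B\sqrt T$, and therefore
\begin{equation}
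\sum_t\avg\ip{\xi_{n,t}}{o-v_{n,t}}\le3B(\sqrt T+\Xi).
\label{eq:ogd}
\end{equation}
Put $\xi^\circ_{n,t}=c_{n,t}+\theta\sum_{m\sim n}\sgn(v_{m,t}-v_{n,t})$.
Each faulty message changes one $\sigma_m$ by at most $2\theta$, and $\norm{o-v_{n,t}}\le2$.
Replacing $\xi$ by $\xi^\circ$ thus changes the left side of~\eqref{eq:ogd} by at most $4\theta(C+L)/N$.
In $\sum_n\ip{\xi^\circ_{n,t}}{o-v_{n,t}}$, the two ends of an edge $\{n,m\}$ together contribute $\theta\norm{v_{m,t}-v_{n,t}}$.
Hence $\avg\ip{\xi^\circ_{n,t}}{o-v_{n,t}}=\ip{\bar c_t}o-\bar r_t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tuned}]
By~\eqref{eq:split} and Lemma~\ref{lem:cuts}(a), $\Reg(u)\le U\sum_t(\ip{\bar c_t}{u/U}-\bar r_t)$.
Lemma~\ref{lem:direction} gives the upper bound.

For the lower bound, let $S$ attain $h$ and fix $u$ of norm $U$.
Put $t_0=\min\{T,\lfloor(C+L)/|\partial S|\rfloor+1\}$, which is at least $(C+L)/|\partial S|$.
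Consider two instances.
Agents in $S$ have zero loss in both.
The others have loss $\norm{x-u}$ in the first and $\norm{x+u}$ in the second.
Before Round $t_0$, the adversary drops each message entering $S$ or replaces it by a fixed one, following the same pattern in both instances.
This respects the budgets.
The predictions of $S$ up to Round $t_0$ then have the same law in both instances.
The two network losses are nonnegative, vanish at $u$ and $-u$ respectively, and sum to at least $U$ at every point.
The two expected regrets therefore sum to at least $Ut_0|S|/N\ge U(C+L)/(hN)$.
\end{IEEEproof}

\paragraph{Bids}

\begin{lemma}[Truncated coin betting]\label{lem:bid}
Let $U\ge0$, $M\ge\max\{U,a_0\}$, and $y_{n,t}=\min\{b_{n,t},M\}$.
On every run and for every agent,
\begin{equation*}
\sum_{t=1}^T(U-y_{n,t})\zeta_{n,t}\le A:=\tfrac34\varepsilon+38U\Lambda B\sqrt T .
\end{equation*}
\end{lemma}
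\begin{IEEEproof}
Drop the index $n$.
Let $F(b)=b$ for $b\le M$ and $F(b)=M+M\log(b/M)$ for $b>M$.
This function is concave and $bF'(b)=\min\{b,M\}$.
Hence $F(b_{t+1})-F(b_t)\le\beta y_t\zeta_t$.
Since $|\beta\zeta_t|\le1/2$, we also have $\log(b_{t+1}/b_t)\ge\beta\zeta_t-\beta^2\zeta_t^2$.
Summing both inequalities and writing $b=b_{T+1}$,
\begin{equation*}
\sum_t(U-y_t)\zeta_t\le\frac{a_0+U\log(b/a_0)-F(b)}\beta+U\beta\sum_t\zeta_t^2 .
\end{equation*}
For $U>0$, the function $U\log(b/a_0)-F(b)$ is maximized at $b=U$, so it is at most $U\Lambda$.
This bound also holds for $U=0$.
Finally, $1/\beta=30B\sqrt T$, $a_0/\beta\le3\varepsilon/4$, and $\beta\sum_t\zeta_t^2\le7.5B\sqrt T$ by~\eqref{eq:bounded}.
\end{IEEEproof}

\paragraph{Network regret of \alg{}}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Fix a run.
The bound is nondecreasing in $C$, and only $\Delta NT$ messages can be sent, so we may assume that $k:=C/(hN)\le BT$.
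Let $J_0$ be the least $j\ge0$ with $a_j\ge8U$.
Let $J\ge J_0$ be an integer, to be chosen in Step~4, and put $M=a_J$ and $y_{n,t}=\min\{b_{n,t},M\}$.
Then
\begin{equation}
y_{n,t}=\min\{b_{n,t},a_0\}+\sum_{j<J}a_jp^j_{n,t},
\label{eq:cake}
\end{equation}
and the same sum taken over all $j\ge0$ equals $b_{n,t}$.
Let $\pi^j_n=\sum_tp^j_{n,t}$.
By~\eqref{eq:layers},
\begin{equation}
\begin{aligned}
\textstyle\sum_te^j_{n,t}&=\min\{\pi_n^j,D_n^j\},\\
\textstyle\sum_t(p^j_{n,t}-e^j_{n,t})&=(\pi_n^j-D_n^j)_+ .
\end{aligned}
\label{eq:held}
\end{equation}

\emph{Step 1: truncated predictions.}
Put $x'_{n,t}=y_{n,t}v_{n,t}$.
Replacing $x$ by $x'$ changes the $t$th term of~\eqref{eq:split} by at most $3\avg|w_{n,t}-y_{n,t}|$.
In each round and on each edge,
\begin{equation*}
\norm{x'_n-x'_m}\le|y_n-y_m|+\frac{y_n+y_m}2\norm{v_n-v_m}.
\end{equation*}
Lemma~\ref{lem:cuts}(a) and the definition of the score now give
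\begin{align}
\Reg(u)\le\sum_t\Bigl[&\ip{\bar c_t}u-\avg(y_{n,t}r_{n,t})+\frac\theta N\TV(y_t)\notag\\
&+3\avg|w_{n,t}-y_{n,t}|\Bigr].
\label{eq:step1}
\end{align}

\emph{Step 2: the gamblers.}
If the messages of Round $t$ arrived intact, $\zeta_{n,t}$ would equal
\begin{equation*}
\zeta^\circ_{n,t}=r_{n,t}-8f_{n,t}+2\theta\sum_{m\sim n}\sgn(b_{m,t}-b_{n,t}).
\end{equation*}
A forged message contributes at most $5\theta$ in absolute value to $\zeta^\circ_{n,t}-\zeta_{n,t}$, and $|U-y_{n,t}|\le M$.
A lost message contributes an amount in $[0,5\theta]$, and $U-y_{n,t}\le U$.
Lemma~\ref{lem:bid} therefore implies
\begin{equation}
\sum_t\avg\bigl((U-y_{n,t})\zeta^\circ_{n,t}\bigr)\le A+10Mk+\frac{10UL}{hN}.
\label{eq:step2}
\end{equation}
Because $y$ is a nondecreasing function of $b$, we have $(y_m-y_n)\sgn(b_m-b_n)=|y_m-y_n|$.
The $t$th term on the left of~\eqref{eq:step2} thus equals
\begin{equation*}
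U\bar r_t-\avg(y_{n,t}r_{n,t})+8\avg\bigl((y_{n,t}-U)f_{n,t}\bigr)+\frac{2\theta}N\TV(y_t).
\end{equation*}
Write $u=Uo$ with $\norm o\le1$.
Combining~\eqref{eq:step1}, \eqref{eq:step2}, and $U$ times Lemma~\ref{lem:direction} gives
\begin{align}
\Reg(u)\le{}&A'+10Mk-\frac\theta N\sum_t\TV(y_t)\notag\\
&+3\sum_t\avg|w_{n,t}-y_{n,t}|\notag\\
&-8\sum_t\avg\bigl((y_{n,t}-U)f_{n,t}\bigr),
\label{eq:combined}
\end{align}
where $A'=A+3UB(\sqrt T+\Xi)+U(8C+18L)/(hN)$.

\emph{Step 3: the escrow.}
Suppress the indices $n,t$.
By~\eqref{eq:stake} and~\eqref{eq:cake},
\begin{equation*}
w-y=\sum_{j\ge J}a_j(p^j-e^j)-\sum_{j<J}a_je^j .
\end{equation*}
If $j<J$ and $e^j>0$, then $a_j\le y$.
The last sum is therefore at most $2yf$.
If $y<8U$, then $b=y$ because $M\ge8U$.
In that case only layers $j<J_0$ are occupied, so $f\le\sum_{j<J_0}e^j$.
Whether or not $y<8U$, it follows that
\begin{equation*}
6yf-8(y-U)f\le-yf+8U\sum_{j<J_0}e^j .
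\end{equation*}
Substitute this in~\eqref{eq:combined}, and use~\eqref{eq:held} and $\bar D^j=50\bar d^{\,j}$:
\begin{align}
\Reg(u)\le{}&A'+400U\sum_{j<J_0}\bar d^{\,j}\notag\\
&+3\sum_{j\ge J}a_j\avg(\pi_n^j-D_n^j)_++Q,
\label{eq:step3}
\end{align}
where
\begin{equation*}
Q=10a_Jk-\sum_t\avg(y_{n,t}f_{n,t})-\frac\theta N\sum_t\TV(y_t).
\end{equation*}

\emph{Step 4: the truncation level.}
Call Layer $j$ \emph{quiet} if $\TV(\pi^j)\le10C$ and at most $N/2$ agents have $\pi_n^j>40\bar d^{\,j}$.
All sufficiently high layers are unoccupied, and hence quiet.
Let $J$ be the least integer $J\ge J_0$ such that every layer $j\ge J$ is quiet.

For a quiet layer, $\tau=(\pi^j-40\bar d^{\,j})_+/10$ satisfies the hypotheses of Lemma~\ref{lem:cuts}(b).
Therefore
\begin{equation}
\avg(\pi_n^j-D_n^j)_+=10\avg(\tau_n-d_n^j)_+\le10\Phi(d^j,C).
\label{eq:quiet}
\end{equation}

It remains to bound $Q$.
If $J=J_0$, then $a_J\le16U+a_0$, and $k\le BT$ gives $Q\le160Uk+\varepsilon/4$.

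If $J>J_0$, then Layer $j=J-1$ is not quiet.
Every term of~\eqref{eq:cake} is nondecreasing in the bid, so $\sum_t\TV(y_t)\ge a_j\sum_t\TV(p^j_t)\ge a_j\TV(\pi^j)$.
Also $y_{n,t}f_{n,t}\ge a_je^j_{n,t}$.
By~\eqref{eq:held},
\begin{equation*}
Q\le a_j\Bigl[20k-\avg\min\{\pi_n^j,D_n^j\}-\frac{2\TV(\pi^j)}{hN}\Bigr].
\end{equation*}
If $\TV(\pi^j)>10C$, this is negative.
Otherwise, more than half of the agents have $\min\{\pi_n^j,D_n^j\}\ge40\bar d^{\,j}$.
Then $Q\le20a_j(k-\bar d^{\,j})\le20a_j\Phi(d^j,C)$ by Lemma~\ref{lem:cuts}(c).

In every case, \eqref{eq:step3} and~\eqref{eq:quiet} yield
\begin{align*}
\Reg(u)\le{}&A'+160Uk+\frac\varepsilon4+400U\sum_{j<J_0}\bar d^{\,j}\\
&+30\sum_{j\ge0}a_j\Phi(d^j,C).
\end{align*}
The only random term is $3UB\Xi$, which vanishes when $U=0$.
Since $\Exp\Xi\le\sqrt T$, this proves~\eqref{eq:upper}.
\end{IEEEproof}

\paragraph{The converse}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
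In the \emph{reference run} there are no faults and every loss is $\norm{x-u}/3$.
In that run, define
\begin{equation*}
d_i=\sum_{t=1}^T\Exp\bigl(1-\norm{x_{i,t}}/U\bigr)_+ .
\end{equation*}
Since $\norm{x-u}\ge(U-\norm x)_+$, part (a) follows.

For (b), let $S$ attain $\Phi(d,C)$.
Put $t_0=\min\{T,\lfloor C/|\partial S|\rfloor+1\}$, which is at least $C/|\partial S|$ because $C\le\lambda T$.
Give the agents in $S$ the loss $\norm{x-u}/3$ and all other agents the loss $\norm x$.
With $s=|S|/N\le1/2$, every $x$ satisfies
\begin{equation}
\bar\ell_t(x)-\bar\ell_t(0)\ge\Bigl(1-s-\frac s3\Bigr)\norm x\ge\frac{\norm x}3 .
\label{eq:origin}
\end{equation}

The adversary simulates the agents outside $S$ with the reference losses, the public randomness, and fresh private randomness.
It feeds them the messages that $S$ actually sends.
Before Round $t_0$, it replaces every message entering $S$ by the simulated one.
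This takes at most $(t_0-1)|\partial S|\le C$ forgeries.

Up to the predictions of Round $t_0$, the set $S$ and the simulated agents together perform a copy of the reference run.
Hence $\sum_{t\le t_0}\Exp\norm{x_{i,t}}\ge U(t_0-d_i)_+$ for $i\in S$.
By~\eqref{eq:origin}, all other terms of the regret at the origin are nonnegative, so
\begin{equation*}
\Exp\Reg(0)\ge\frac U{3N}\sum_{i\in S}(t_0-d_i)_+\ge\frac U3\Phi(d,C).
\end{equation*}
\end{IEEEproof}

\paragraph{Corollaries}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:universal}]
For $V>0$, let $d(V)$ be the vector that Theorem~\ref{thm:lower} assigns to the competitor at a comparator of norm $V$.
The competitor's guarantees imply
\begin{equation*}
\overline{d(V)}\le3r(V)+\frac{3\varepsilon(0)}V,\qquad\Phi(d(V),C)\le\frac{3\varepsilon(C)}V .
\end{equation*}
Use the schedule $d^j=d(V_j)$ with $V_j=\max\{a_j(j+1)^2,\varepsilon(0)\}$.
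Then $\sum_ja_j\Phi(d^j,C)\le5\varepsilon(C)$.
Each of the at most $\Lambda$ layers with $a_j<8U$ has $j+1\le\Lambda$, and so $\bar d^{\,j}\le3r^\ast(U)+3$.
For $U>0$, Lemma~\ref{lem:cuts}(c) applied to $d(U)$ gives $UC/(hN)\le3Ur(U)+6\varepsilon(C)$.
Substitute these bounds in~\eqref{eq:upper}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:known}]
The last term of~\eqref{eq:upper} is at most $\frac35\varepsilon\sum_j(j+1)^{-2}\le\varepsilon$, which settles $u=0$.
For $U>0$, put $\delta=\varepsilon/(400U\Lambda^2)$.
Each layer with $a_j<8U$ has $\bar d^{\,j}\le\Psi_C(\delta)$.
Lemma~\ref{lem:cuts}(c) gives $C/(hN)\le\Psi_C(\delta)+\delta$, and $168U\delta\le\varepsilon$.
The upper bound follows from~\eqref{eq:upper}.

For the converse, Theorem~\ref{thm:lower}(b) gives $\Phi(d,C)\le3\varepsilon/U$.
Hence $\bar d\ge\Psi_C(3\varepsilon/U)$, and part (a) applies.
\end{IEEEproof}

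\begin{IEEEproof}[Proof of Corollary~\ref{cor:expander}]
Let $C=\lceil N\sqrt T\rceil\le T$, and suppose that an algorithm achieves a factor $P\le N/18$.
Apply Theorem~\ref{thm:lower} with $U=\rho$.
Part (a) gives $\bar d\le3P\sqrt T\le C/6$, so some agent has $d_i\le C/6$.
The set $\{i\}$ has three boundary edges, so $\Phi(d,C)\ge C/(6N)\ge\sqrt T/6$.
Part (b) now gives $P\ge\rho/18$.

For the upper bounds, note that $B=O(1)$ and $C/(hN)=O(\sqrt T)$.
Theorem~\ref{thm:tuned} with $U=\rho$ gives $P(\rho)=O(\rho)$.
Theorem~\ref{thm:upper} with $\varepsilon=1$ and $d_i^j=C/h$, whose exposure is zero, gives $P(\rho)=O(N\log(\rho T))$.
For lost messages, use Theorem~\ref{thm:upper} with $\varepsilon=1$ and $d^j=0$.
\end{IEEEproof}

\end{document}
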